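# Reconciling Sparse Random Social Networks with Short Embeddings: The Trade-off between Anchors and Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Embedding methods reconcile social networks by compressing each account into a short vector and ranking candidates by similarity. We determine how short the vector can be, up to a constant factor, for sparse correlated Erdős–Rényi networks with partial overlap and finitely many attribute values. There are $n$ users, and a fraction $\theta$ of them are anchors who disclose an identifier. Let $\lambda$ be the constant mean degree and $s$ the probability that a neighbor in one network is also a neighbor in another. Assume $\lambda s>1$ and put $\kappa=\ln(1/s)/\ln(\lambda s)$. If no one-sided test separates correlated from independent neighborhood trees, then $\Theta(\theta^{-\kappa}\log n)$ bits per account are necessary and sufficient to shortlist a constant fraction of the users, provided that $\theta\ge n^{-c}$. If such a test exists, the answer is $\Theta(\max\{\theta,1/\log n\}^{-\kappa}\log n)$ for every $\theta$. The lower bound uses no complexity assumption, and each encoder may read its entire network. It also allows candidate lists of length $n^{1-\xi}$ and $n^{1-\xi}$ bits of shared parameters, chosen by an oracle that knows the true correspondence. Here $\xi>0$ is any constant, and $c>0$ depends on $\xi$ and $\kappa$.

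**Index Terms**—social network reconciliation, network embedding, anchor links, correlated random graphs, lower bounds

## 1 INTRODUCTION

One person often holds accounts on several platforms, and few of these accounts are publicly linked. The embedding approach recovers the missing links in two steps. It places all accounts in a joint latent space with the help of the known links, called *anchors*. It then returns the most similar accounts as candidates. MASTER and MASTER+, proposed by Zhang et al. [19], do this for multiple networks using both structure and attributes.

Such methods consume two resources: anchors and embedding length. The experiments in [19] fix the dimension at 100 and vary the training ratio from 0.5% to 5%. The theory of graph matching leaves three aspects of this choice unexplained:

- **Length:** Recovery thresholds [8], [15] concern algorithms that hold both networks. They do not say how much information must be kept about each account.
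- **Supervision:** Seeded algorithms [11], [16] show that few anchors can suffice. They do not say what an embedding loses as anchors become scarce.
- **Globality:** A factorization reads a whole network, and its parameters are trained across networks. Impossibility results for neighborhood tests do not cover it.

This leads to the question: *How many bits per account does reconciliation need at a given training ratio?*

We answer it for correlated Erdős–Rényi networks with constant mean degree $\lambda$, partial overlap, finitely many attribute values and correlation $s>1/\lambda$. The optimal length has order

$$
\bar\theta^{-\kappa}\ln n,\qquad \kappa=\frac{\ln(1/s)}{\ln(\lambda s)},
$$

as long as $\bar\theta\ge n^{-c}$ for a small constant $c$. The *effective training ratio* $\bar\theta$ is $\max\{\theta,1/\ln n\}$ when correlation is detectable from neighborhood trees, and $\theta$ otherwise. Thus structure and attributes, when detectable, are worth as much as one anchor per $\ln n$ users.

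The exponent has a simple source. A user typically reaches an anchor through connections present in both networks only at a depth $r$ with $\theta(\lambda s)^r\approx1$. A given path of that length survives in the other network with probability $s^r$. An embedding must therefore name about $s^{-r}=\theta^{-\kappa}$ anchors. The difficulty is to prove that no global encoder does better.

Our contributions, in this model, are as follows:

- We construct an embedding of the stated length that puts a constant fraction of the users in candidate lists of constant size (Theorem 1).
- We reduce arbitrary encoders, with up to $n^{1-\xi}$ bits of shared parameters, to encoders of a random tree (Section 4).
- We prove the matching lower bound (Theorem 2). In the undetectable case it also shows that polynomially scarce anchors force polynomially long embeddings.

## 2 PROBLEM DEFINITION

| Symbol | Meaning |
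|---|---|
| $\eta,\rho$ | probabilities of joining a network and of keeping an edge |
| $\lambda$, $s=\eta\rho$ | mean degree and correlation |
| $\theta,\bar\theta$ | training ratio and effective training ratio |
| $b,L$ | bits per embedding and bits of shared parameters |
| $K$ | length of a candidate list |
| $\zeta$ | survival probability of a Poisson$(\lambda s)$ branching process |

TABLE 1: Notation

**Networks.** Fix $M\ge2$, $\eta\in(0,1)$, $\rho\in(0,1]$ and $\lambda$ such that $s=\eta\rho$ satisfies $\lambda s>1$. Put $\Delta=\lambda/s$. The following choices are independent.

1. A friendship graph $F$ on the users $[n]$ contains each pair with probability $\Delta/n$.
2. For each $m\le M$, a graph $\bar G^{(m)}$ keeps each edge of $F$ with probability $\rho$, and each user joins network $m$ with probability $\eta$. The network $S^{(m)}$ is the subgraph of $\bar G^{(m)}$ induced by its members.
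3. Each user draws one attribute per network, according to a fixed exchangeable law with finite support.
4. Each user is an anchor with probability $\theta=\theta_n$. An anchor draws a uniform *tag* in $[n^3]$ and displays it on all of their accounts.

Each network is presented with its accounts numbered uniformly at random. All pairs of networks have the same law, so we measure accuracy on one pair $S,S'$. We will use

$$
1/s=(\lambda s)^{\kappa},\qquad \lambda=(\lambda s)^{1+\kappa},\qquad \Delta=(\lambda s)^{1+2\kappa}. \tag{1}
$$

**Definition (embedding scheme).** A *$(b,L)$-scheme* specifies, for each parameter $\mathbf w\in\{0,1\}^L$, an encoder for each network and a real-valued similarity on pairs of $b$-bit strings. An encoder is any function that maps its own network, including attributes and tags, and one of its accounts to $b$ bits. It learns about other networks only through $\mathbf w$.

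A user with accounts $u\in S$ and $u'\in S'$ is a *hit* if at most $K$ accounts of $S'$, counting $u'$, are at least as similar to $u$ as $u'$ is. Let $\mathrm{Hit}_K(\mathbf w)$ be the number of hits divided by $\eta^2n$, the expected number of shared users.

**Problem Definition.** Given $\theta$, find the least $b$ for which some scheme has $\max_{\mathbf w}\mathrm{Hit}_K(\mathbf w)$ bounded away from zero.

The maximum is taken after the networks are drawn. It therefore covers every way of training $\mathbf w$, including ways that use all $M$ networks and the ground truth.

**Neighborhood trees.** Generate two rooted trees $\tau,\tau'$ as follows. The root is *common*. A common vertex has Poisson$(\lambda s)$ common children, and Poisson$(\lambda-\lambda s)$ further children in each tree separately. Every other vertex has Poisson$(\lambda)$ children, none of them common. Common vertices draw a pair of attributes from the joint law, and the others draw one from the marginal law. When tags are needed, they are assigned as above and shared at common vertices.

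Let $P_r$ be the law of the two attributed trees, cut at depth $r$ and each taken up to isomorphism. Let $Q_r$ be the product of its marginals, and let $\Lambda_r=dP_r/dQ_r$.

We use the standard breadth-first coupling (see, e.g., [13]). If $\Delta^r\le n^{1/5}$, the $F$-ball of radius $r$ around a user is a tree with probability $1-o(1)$. The two network balls of a shared user then follow the above law, up to $o(1)$ in total variation.

**Definition (detectability).** The model is *detectable* if

$$
\beta:=\lim_{\varepsilon\downarrow0}\ \sup_r\ \sup\{P_r(\mathcal E):Q_r(\mathcal E)\le\varepsilon\}>0 .
$$

Set $\bar\theta=\max\{\theta,1/\ln n\}$ in this case, and $\bar\theta=\theta$ otherwise.

Both cases occur. Without attributes, the model is undetectable for $s\le\sqrt\alpha$, and detectable for $s>\sqrt\alpha$ and large $\lambda$, where $\alpha\approx0.338$ is Otter's constant [8]. Our proofs do not need the location of this boundary. Finally, put

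$$
c_0=\frac1{25(1+2\kappa)}.
$$

## 3 CONSTRUCTION: BRANCH EMBEDDING

Throughout this section, $\gamma>0$ is small and $\bar\theta\ge n^{-c_0}$. Constants may depend on $\gamma$ and the model.

### 3.1 Branches

**Lemma 1.** There are $d\ge1$ and $c_1>0$ such that the following holds for every $r\ge d$ with probability at least $\zeta-\gamma$. The tree of common vertices has three vertices at depth $d$, each with at least $c_1(\lambda s)^r$ common descendants at depth $r$.

*Proof.* Let $N_j$ be the number of common vertices at depth $j$. By the Kesten–Stigum theorem [2], $N_j/(\lambda s)^j$ has a positive limit almost surely on survival. So for some $c'>0$ the event $\inf_jN_j/(\lambda s)^j\ge c'$ has probability at least $\zeta/2$. The subtrees of the depth-$d$ vertices satisfy this event independently, and $N_d\to\infty$ on survival. Take $d$ large and $c_1=c'(\lambda s)^{-d}$. $\square$

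Suppose that the radius-$R$ ball of an account is a tree. A *branch* consists of a vertex at depth $d$, its descendants, and the edge to its parent. We give two encoders below, each with a rule for when two branches *agree*.

Two accounts have similarity 1 if they have three agreeing pairs of branches, with no branch used twice. Otherwise they have similarity 0. An encoder outputs a null string, which has no branches, if the ball is not a tree or exceeds a stated size limit.

**Lemma 2.** Suppose that the $F$-ball of radius $3R$ around $v$ is a tree, and that any two agreeing branches contain a common user. If the accounts of $v$ in $S$ and $v'$ in $S'$ have similarity 1, then $\mathrm{dist}_F(v,v')\le2d-2$.

*Proof.* The two balls intersect, so both lie in the tree. The path from $v$ to $v'$ contains the depth-$d$ vertex of at most one branch of $v$ and at most one branch of $v'$. One of the three agreeing pairs uses neither branch.

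In this pair, the first branch hangs off the path at a vertex within distance $d-1$ of $v$. The second hangs off it at a vertex within distance $d-1$ of $v'$. The branches intersect, so these two vertices coincide. $\square$

### 3.2 Anchor-based Encoder

We use this encoder when $\bar\theta=\theta$. Let $R=r$ be the least integer $r\ge d$ with $c_1\theta(\lambda s)^r\ge\ln(3/\gamma)$. The embedding lists the tags at depth $r$, grouped by branch, with a limit of $\theta\lambda^r/\gamma$ tags. Two branches agree if they share a listed tag.

By (1), the length is $O(\theta^{-\kappa}\ln n)$. By Markov's inequality, the limit is exceeded with probability at most $\gamma$.

All tags are distinct with probability $1-O(1/n)$, and then agreeing branches intersect. Given the event of Lemma 1, each of its three branches has a common anchor at depth $r$, except with total probability $\gamma$.

### 3.3 Structure-based Encoder

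We use this encoder when the model is detectable and $\theta<1/\ln n$. Let $g=\lceil3\ln n\rceil$, and let $r$ be least with $c_1(\lambda s)^r\ge4g/\beta$. For some constant $C_1$, the common tree has at most $C_1g$ edges up to depth $r$ with probability at least $1-\gamma$.

Choose a constant $r_0$ and an event $\mathcal E$ with

$$
P_{r_0}(\mathcal E)\ge\beta/2,\qquad Q_{r_0}(\mathcal E)\le\varepsilon_0:=e^{-1}(4\lambda^2)^{-C_1}.
$$

The embedding is the attributed ball of radius $R=r+r_0$. Its size is limited to $1/\gamma$ times the expected size of the corresponding tree. A tree takes $O(1)$ bits per vertex, so the length is $O(\lambda^R)=O((\ln n)^{1+\kappa})$.

Root each branch at its depth-$d$ vertex. Two branches agree if some rooted tree embeds in both, preserving the root, such that:

- the tree has at most $C_1g$ edges, height $r-d$, and exactly $g$ vertices on its last level;
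- for each of these $g$ vertices, the pair of depth-$r_0$ trees rooted at its two images lies in $\mathcal E$.

Given the common tree up to depth $r$, the pairs rooted at its last level are independent with law $P_{r_0}$. On the event of Lemma 1 and the bound of $C_1g$ edges, the three pairs of branches therefore agree with probability $1-o(1)$.

It remains to exclude agreement between disjoint branches. There are at most $4^j$ ordered rooted trees with $j$ edges. Each has $\lambda^j$ embeddings in a Poisson$(\lambda)$ tree in expectation. Hence two independent Poisson trees agree with probability at most

$$
\sum_{j\le C_1g}(4\lambda^2)^j\varepsilon_0^{\,g}\le2n^{-3}. \tag{2}
$$

Consider a branch shape with $k$ vertices, excluding the parent, of which $i$ lie above the last level. Let $A$ be the product of its attribute probabilities divided by its number of automorphisms. Its Poisson probability is $\lambda^{k-1}e^{-\lambda i}A$.

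In the network, a copy needs $k+1$ members and $k$ edges, and its $i$ inner vertices must have no further neighbors. For polylogarithmic $k$, the expected number of copies is thus at most $(1+o(1))\eta n\lambda^ke^{-\lambda i}A$.

For two disjoint copies in $S$ and $S'$, impose the condition of no further neighbors only on users outside both copies. The two events are then independent, and the bounds multiply. By (2), the expected number of disjoint agreeing pairs within the size limit is $O(n^2\cdot n^{-3})$. So all agreeing branches intersect with probability $1-o(1)$.

### 3.4 Accuracy

**Theorem 1.** Fix $\gamma>0$ and suppose that $\bar\theta\ge n^{-c_0}$. There are constants $C,K$ and, for large $n$, a $(b,0)$-scheme with

$$
b\le C\,\bar\theta^{-\kappa}\ln n,\qquad \mathbb E\,\mathrm{Hit}_K\ge\zeta-\gamma .
$$

The same embeddings serve all pairs of the $M$ networks.

*Proof.* For both encoders, $\Delta^{3R}=O(n^{3/25})$ by (1), so the tree coupling applies. By Sections 3.2 and 3.3, the two accounts of a shared user have similarity 1 with probability at least $\zeta-4\gamma-o(1)$.

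With probability $1-o(1)$, Lemma 2 confines all candidates of similarity 1 to an $F$-ball of radius $2d-2$. For a large constant $K$, this ball has more than $K$ users with probability at most $\gamma$. Replace $\gamma$ by $\gamma/6$. $\square$

If $\lambda s$ is large in terms of $\gamma$, Lemma 1 holds with $d=1$, and then $K=1$.

## 4 REDUCTION: FROM NETWORKS TO TREES

We now show that arbitrary encoders behave like encoders of a tree whose last level is attached to a public random graph. To handle the choice of $\mathbf w$ later, we prove this even after conditioning on a very unlikely event.

Fix $\xi\in(0,1)$, let $n$ be large, and put

$$
h=\lfloor n^{\xi/12}\rfloor,\qquad t=\lceil n^{1-\xi}\ln n\rceil,\qquad B=2th^2,\qquad \delta=h\sqrt{3B/n}\le h^{-3}.
$$

Fix a scheme with $b\le h$, one value of $\mathbf w$, and a depth $r\ge1$ with $\Delta^r\le\sqrt h$. Implicit constants in this section depend only on the model.

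### 4.1 Trials

A *trial* at users $(v,v')$ produces two outputs:

- Side 1 outputs $x$, the embedding of $v$ in $S$.
- Side 2 outputs $x'$, which consists of the embedding of $v'$ in $S'$ and the embeddings of $h$ independent uniform accounts of $S'$, called *decoys*.

A side outputs $\bot$ if its user has no account. The trial *succeeds* if both accounts exist and $v'$ is strictly more similar to $v$ than every decoy is.

In a *true* trial, $v=v'$ is uniform. In a *false* trial, $v$ and $v'$ are independent and uniform. By exchangeability, a false trial succeeds with probability at most $1/(h+1)$, whatever the networks are.

The *record* of $j<t$ true trials at $v_1,\dots,v_j$ is their list of outputs. There are at most $e^{th^2}$ records. Call a record *likely* if its probability given $v_1,\dots,v_j$ is at least $e^{-B}$. For the rest of this section, fix $v_1,\dots,v_j$ and a likely record, of probability $\pi$. We study one more trial, true or false.

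### 4.2 Erasure

Generate membership in two stages. First, each user joins each network provisionally with probability $\eta/(1-1/h)$. Then each side privately erases each provisional account with probability $1/h$. This is where we use $\eta<1$.

Let $\Omega$ contain the provisional memberships, attributes, tags, and the graphs $\bar G,\bar G'$. Let $G,G'$ be the provisional networks. Given $\Omega$, the two sides act independently.

Let $H$ be any network on a subset of $[n]$, and run side 1 from $H$, including erasure and random numbering. Define:

- $\phi(H)$, the probability that side 1 produces its part of the record;
- $\phi_x(H,v)$, the probability that it also outputs $x$ at $v$;
- $k(x\mid H,v)=\phi_x(H,v)/\phi(H)$, or the point mass at $\bot$ if $\phi(H)=0$.

Define $\phi',\phi'_{x'},k'$ likewise for side 2. These functions are invariant under renamings of users that fix $v_1,\dots,v_j$.

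Conditioning on the record reweights $\Omega$ by $\phi(G)\phi'(G')/\pi$. The next outputs are then drawn independently from $k(\cdot\mid G,v)$ and $k'(\cdot\mid G',v')$.

**Lemma 3.** Let $a$ be any of $\phi$, $\phi'$, $\phi_x(\cdot,v)$ and $\phi'_{x'}(\cdot,v')$. For every $H$,

$$
\frac2n\sum_{y\in[n]}\big(a(H-y)-a(H)\big)^2\le\delta^2\big(a(H)+e^{-3B}\big)^2 .
$$

*Proof.* Users outside $H$ contribute nothing. Write $a=a(H)$ as the probability of an event $\mathcal A$. Then $a(H-y)$ is the probability of $\mathcal A$ given that $y$ is erased. The case $a=0$ is trivial.

Given $\mathcal A$, the account $y$ is erased with probability $a(H-y)/(ha)$. The conditional law of all the erasure bits has relative entropy at most $\ln(1/a)$ with respect to their product law. Superadditivity of relative entropy and Pinsker's inequality give

$$
\sum_y\frac2{h^2}\Big(\frac{a(H-y)}a-1\Big)^2\le\ln\frac1a .
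$$

The left side of the lemma is therefore at most $h^2a^2\ln(1/a)/n$. If $a\ge e^{-3B}$, use $\ln(1/a)\le3B$. Otherwise, use that $a^2\ln(1/a)$ increases on $(0,e^{-1/2})$. $\square$

### 4.3 Removing the Neighborhoods

To *remove* a user is to reveal that user's data and the data of all pairs containing the user. We remove $h$ users $y_1,\dots,y_h$ in three phases, stopping as soon as $h$ have been removed. Ties are broken by an independent uniform ordering of $[n]$.

1. Search breadth-first from $v$. Remove $v$, and remove all $\bar G$-neighbors of each member of $G$ found at depth less than $r$. Let $U$ be the set reached by the complete search.
2. Search likewise from $v'$, using $G'$ and $\bar G'$, to obtain $U'$. Users already removed are traversed but not removed again.
3. Remove the first remaining users in the ordering.

Let $V_i$ be the set remaining after $i$ steps, and let $\Omega_i$ consist of $V_i$ and the restriction of $\Omega$ to it. The *history* consists of the roots, the ordering and the revealed data.

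Write $\mathbb P$ for the law before conditioning on the record. The procedure never reads data inside $V_i$, and it treats names symmetrically. Hence:

> **(Sym)** Under $\mathbb P$, given $V_i$, the data in $\Omega_i$ have their original product law and are independent of the history. The law of the history is invariant under permutations of $V_i$.

In particular, $y_{i+1}$ is uniform on $V_i$ given $\Omega_i$.

Put $\Gamma_i=\phi(G[V_i])\,\phi'(G'[V_i])$, and let $\nu_i$ be the probability measure with density proportional to $\Gamma_i$ with respect to $\mathbb P$. Thus $\nu_0$ is the law given the record.

**Lemma 4.** For $i\le h$, the total variation distance between $\nu_0$ and $\nu_i$ is $O(h\delta)$. Consequently, if $\mathbb P(\mathcal B\mid\Omega_i)\le q$ always, then $\nu_0(\mathcal B)\le q+O(h\delta)$.

*Proof.* Each value of $y_{i+1}$ has conditional probability at most $2/n$. Expand the product and apply Lemma 3 to each factor, using Cauchy–Schwarz on the cross term:

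$$
\mathbb E\big(|\Gamma_{i+1}-\Gamma_i|\ \big|\ \Omega_i\big)\le3\delta(\Gamma_i+3e^{-3B})\le3\delta(\Gamma_i+\pi).
$$

Since $\mathbb E\Gamma_0=\pi$, induction gives $\mathbb E\Gamma_i+\pi\le2\pi(1+3\delta)^i\le3\pi$. Therefore $\mathbb E|\Gamma_i-\Gamma_0|\le9h\delta\pi$, which proves the first claim. The second follows because $\Gamma_i$ depends only on $\Omega_i$. $\square$

Let $Z$ be the set of users outside $U$ that are $\bar G$-adjacent to a member of $G$ in $U$. Define $Z'$ likewise. Call the history *clean* if

$$
|U\cup U'|\le h,\qquad |Z|,|Z'|\le h,\qquad Z\cup Z'\subseteq V_h .
$$

The $F$-balls of radius $r+1$ around the roots have expected size $O(\sqrt h)$. So, with $\mathbb P$-probability $1-O(h^{-1/2})-O(h^2/n)$, they contain at most $h$ users, are trees, are disjoint in a false trial, and avoid the users of phase 3. The history is then clean. By symmetry, the same probability bound holds given $\Omega_h$.

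Also, $\mathbb P(y_{i+1}\in\{v_1,\dots,v_j\}\mid\Omega_i)\le2t/n$. Lemma 4 therefore yields

$$
\nu_0\big(\text{the history is clean and }v_1,\dots,v_j\in V_h\big)=1-O(h^{-1/2}). \tag{3}
$$

### 4.4 Grafting

Users found by one side's search may occur elsewhere in the other side's network. The next lemma shows that the other side barely notices their removal.

**Lemma 5.** With $\nu_0$-probability $1-O(h^{-1/2})$, the laws $k(\cdot\mid G,v)$ and $k(\cdot\mid G[V_h\cup U],v)$ are within $h^{-1/2}$ in total variation. The same holds for side 2 with $U'$.

*Proof.* For $i\ge|U|$, let $H_i=G[V_i\cup U]$. Then $H_{|U|}=G$ and $H_{i+1}=H_i-y_{i+1}$. Call step $i<h$ *bad* if $|U|\le i$, $|Z|\le h$, $y_{i+1}\notin Z$, $\phi(H_i)\ge e^{-2B}$, and

$$
D_i:=\sum_x|\phi_x(H_{i+1},v)-\phi_x(H_i,v)|>\sqrt\delta\,\phi(H_i).
$$

Condition on $\Omega_i$, $v$, $U$ and side 1's data on $U$, including all $\bar G$-edges at its members. This fixes $H_i$ and $Z$. By (Sym), all users in $V_i\setminus Z$ are still equally likely to be $y_{i+1}$. Each has probability at most $2/n$ when $|Z|\le h$.

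There are at most $e^B$ outputs, so Lemma 3 bounds the conditional expectation of $D_i\mathbf 1\{y_{i+1}\notin Z\}$ by $\delta(\phi(H_i)+e^{-2B})$. Hence step $i$ is bad with conditional probability at most $2\sqrt\delta$. By Lemma 4, some step is bad with $\nu_0$-probability at most

$$
h\big(2\sqrt\delta+O(h\delta)\big)=O(h^{-1/2}).
$$

Moreover, $\nu_0(\phi(G)<2e^{-2B})\le2e^{-2B}/\pi\le2e^{-B}$.

Exclude these events, and assume that the history is clean. By induction, $\phi(H_i)\ge(1-\sqrt\delta)^i\phi(G)\ge e^{-2B}$ and $D_i\le\sqrt\delta\,\phi(H_i)$ at every step. Each step thus changes $k$ by at most $\sqrt\delta$ in total variation, and $h\sqrt\delta\le h^{-1/2}$.

For side 2, exchange phases 1 and 2. This changes neither $\nu_0$ nor, on clean histories, the set $V_h$. $\square$

Define the *tree experiment* as follows.

1. Draw $\Omega_h$ from its law under $\nu_h$.
2. Independently draw depth-$r$ trees $\tau,\tau'$ with tags. They are correlated in the true experiment and independent in the false one.
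3. Give each depth-$r$ vertex $u$ of $\tau$ a set $z_u$, formed by a Poisson$(\lambda/\eta)$ number of uniform draws from $V_h$. Give the depth-$r$ vertices of $\tau'$ such sets $z'_u$. All sets are independent, except that at a common vertex $z_u$ and $z'_u$ are independent $\rho$-thinnings of one Poisson$(\Delta)$ sample.
4. Attach $\tau$ to $G[V_h]$ by joining each $u$ to the members in $z_u$. Draw $x$ from $k$ at the root of $\tau$. Draw $x'$ likewise.

In step 4 the tree vertices receive distinct names outside $V_h$. A side outputs $\bot$ if there are too few such names or if $V_h$ misses one of $v_1,\dots,v_j$. Otherwise the choice of names is irrelevant, by invariance of $k$ and $k'$.

Under $\mathbb P$, the set $V_h$ is uniform and the data on it have the product law. Hence step 1 is the same in the true and false experiments.

**Lemma 6.** Let $p$ be the success probability of the true or the false tree experiment. Given the record, the next trial of the same kind succeeds with probability $\eta^2p+O(h^{-1/2})$.

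*Proof.* By Lemma 5, replace $G,G'$ by $G[V_h\cup U],G'[V_h\cup U']$. By Lemma 4, replace $\nu_0$ by $\nu_h$. By (3), assume that the history is clean and that $v_1,\dots,v_j\in V_h$. These steps cost $O(h^{-1/2})$.

Under $\nu_h$, the history given $\Omega_h$ has the law $\mathbb P(\cdot\mid V_h)$. It remains to compare the trees and attachments in this history with steps 2 and 3.

Under $\mathbb P$, couple the $F$-balls of radius $r+1$ with Poisson$(\Delta)$ trees carrying independent user data, edge data and uniform names. Exceeding $h$ vertices costs $O(h^{-1/2})$. Poisson approximation and collisions, including collisions with phase 3, cost $O(h^2/n)$. Changing the membership probability to $\eta$ on these balls costs $O(\Delta^r/h)=O(h^{-1/2})$. By symmetry, the total variation error given $V_h$ is the same for every value of $V_h$.

In the coupled model, both roots are members with probability $\eta^2$. Given this, Poisson thinning yields steps 2 and 3. If either root is not a member, the trial fails. $\square$

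## 5 LOWER BOUND ANALYSIS

We first bound the success probability of one more trial, and then deduce the theorem.

**Lemma 7.** In the setting of Section 4, given a likely record, the next true trial succeeds with probability at most

$$
P_r\big(\Lambda_r>h^{1/4}\big)+O\Big(\theta(\lambda s)^r+\frac{s^rb+1}{\ln h}\Big).
$$

*Proof.* A false trial succeeds with probability at most $1/(h+1)$. By Lemma 6, the false tree experiment succeeds with probability $O(h^{-1/2})$.

In the true tree experiment, independently redraw side 2's anchor indicators and tags. The expected number of common vertices is $O((\lambda s)^r)$, so this changes the law by $O(\theta(\lambda s)^r)$. Call the resulting law $\mathbf P$. Let $\mathbf R$ be obtained by also redrawing all the sets $z'_u$ independently.

Let $\mathcal S$ be the event that the experiment succeeds and $\Lambda_r\le h^{1/4}$. Given $(\Omega_h,\tau,\tau')$, the outputs under $\mathbf R$ have the same law as in the false experiment. Therefore

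$$
\mathbf R(\mathcal S)=O(h^{1/4}\cdot h^{-1/2})=O(h^{-1/4}). \tag{4}
$$

Order the children in $\tau$ at random, and let $J$ be its set of common vertices at depth $r$. Given the ordered attributed tree $\tau$, each child of a common vertex is common with probability $s$. So each depth-$r$ vertex lies in $J$ with probability $s^r$. Given $(\Omega_h,\tau)$, the pair $(x,z)$ is independent of $\tau'$ and of the correspondence between the trees.

Condition on $\Omega_h$, both trees and their correspondence. The relative entropy between the laws of $(x,z')$ under $\mathbf P$ and $\mathbf R$ is then $I(x;z')$, which is at most $I(x;z_J)$. Since the $z_u$ are independent,

$$
I(x;z_J)\le\sum_{u\in J}I(x;z_u\mid z_{<u}).
$$

Each summand depends only on $(\Omega_h,\tau,u)$, and the sum over all $u$ is $I(x;z)\le b+1$. Averaging over $J$ gives at most $s^r(b+1)$.

The output $x'$ is generated from $z'$ in the same way under both laws. Data processing therefore gives

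$$
\mathbf P(\mathcal S)\ln\frac1{\mathbf R(\mathcal S)}\le s^r(b+1)+\ln2 .
$$

Combine this with (4) and Lemma 6. $\square$

**Lemma 8.** We have $P_r(\Lambda_r>h^{1/4})=O((\lambda s)^r/\ln h)$. If the model is undetectable, this probability also tends to zero uniformly in $r$.

*Proof.* The two trees are independent given the common tree with its attribute pairs. So $\mathbb E_{P_r}\ln\Lambda_r=I(\tau;\tau')$ is at most the entropy of that tree. Listing the offspring count and attributes of each vertex bounds this entropy by $O((\lambda s)^r)$.

The negative part of $\ln\Lambda_r$ has $P_r$-mean at most $1/e$. Markov's inequality gives the first claim. The second follows from $Q_r(\Lambda_r>h^{1/4})\le h^{-1/4}$ and $\beta=0$. $\square$

**Theorem 2.** Fix $\gamma,\xi\in(0,1)$ and put $\hat\theta=\max\{\bar\theta,n^{-c_0\xi}\}$. There is $c>0$, depending only on $\gamma$, $\xi$ and the model, with the following property. If

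$$
b\le c\,\hat\theta^{-\kappa}\ln n,\qquad L\le n^{1-\xi},\qquad K\le n^{1-\xi},
$$

then $\Pr[\max_{\mathbf w}\mathrm{Hit}_K(\mathbf w)\ge\gamma]\to0$, uniformly over $\theta\in[0,1]$ and all $(b,L)$-schemes.

*Proof.* We will choose $c_2\in(0,1)$ small, and then $c$ so that $c_3=c(\lambda s/c_2)^\kappa$ is small.

If $\hat\theta\lambda s>c_2$, then $b\le c_3\ln n$, and we may assume that $2^b\le n^{\xi/2}$. The $S'$-embedding of a hit is shared by at most $K$ accounts. So there are at most $K2^b=o(n)$ hits.

Otherwise, let $r\ge1$ be largest with $\hat\theta(\lambda s)^r\le c_2$. By (1), for large $n$,

$$
\Delta^r\le n^{\xi/25}\le\sqrt h,\qquad b\le h,\qquad s^rb\le c_3\ln n .
$$

In the detectable case we also have $(\lambda s)^r\le c_2\ln n$. In both cases, Lemmas 7 and 8 bound the success probability after any likely record by $O((c_2+c_3)/\xi)+o(1)$. Choose the constants so that this is at most $p_*=\eta^2\gamma/4$.

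Fix $\mathbf w$, and let $p_j$ be the probability that the first $j$ true trials all succeed. Records that are not likely have total probability at most $e^{th^2-B}=e^{-th^2}$. Hence $p_{j+1}\le p_*p_j+e^{-th^2}$, and $p_t\le2p_*^t$ for large $n$.

Given the networks, the trials are independent. Suppose that $S'$ has $n'$ accounts. A trial at a hit fails with probability at most $hK/n'$, and there are at most $n'$ hits. On the event $\mathrm{Hit}_K(\mathbf w)\ge\gamma$, each trial therefore succeeds with probability at least $\eta^2\gamma-hK/n\ge2p_*$. It follows that

$$
\Pr[\mathrm{Hit}_K(\mathbf w)\ge\gamma]\le\frac{p_t}{(2p_*)^t}\le2^{1-t}.
$$

A union bound over $\mathbf w$ gives $2^{L+1-t}\to0$. $\square$

The bound is uniform over schemes, so it covers randomized schemes as well. Together, Theorems 1 and 2 give the trade-off.

**Corollary.** Fix $\xi\in(0,1)$ and a target expected hit rate in $(0,\zeta)$. Let $L\le n^{1-\xi}$, and let $K$ lie between a sufficiently large constant and $n^{1-\xi}$. If $\bar\theta\ge n^{-c_0\xi}$, the least embedding length that attains the target is

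$$
\Theta\big(\bar\theta^{-\kappa}\ln n\big).
$$

**Application to embedding frameworks.** Suppose that a method embeds each network separately and then learns a map between the latent spaces, as in the matching stage of PALE [14]. The map is a valid parameter $\mathbf w$. Theorem 2 applies at every training ratio, as long as the map takes at most $n^{1-\xi}$ bits.

The objective of MASTER [19] couples the networks only through the rows of the anchors. Consider a finite-precision solver in which each network updates its variables from its own data and from broadcast messages. The list of all messages is a valid $\mathbf w$. Cluster centers, as in MASTER+, can be included in it, and cluster memberships can be appended to the embeddings.

Suppose that the messages total at most $n^{1-\xi}$ bits, that $\theta\le n^{-c_0\xi}$, and that the model is undetectable. Then a constant hit rate requires $\Omega(n^{c_0\xi\kappa}\ln n)$ bits per account, however well the objective is optimized. At a constant training ratio, the anchor rows exceed our limit on $L$, and the theorem makes no claim about this solver.

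## 6 RELATED WORK

Three lines of research are closest to ours.

**Graph matching:** The correlated Erdős–Rényi model is due to Pedarsani and Grossglauser [17]. Ganassali, Massoulié and Lelarge [6], [7] connected sparse matching with one-sided tests on trees. Ganassali, Massoulié and Semerjian [8] located the threshold at large degree, and Maier and Massoulié [13] treated partial overlap. Lemma 2 adapts the dangling-tree argument of this line of work, and Section 3.3 builds on its idea of amplifying a test along the common tree. Mao et al. [15] match graphs above Otter's threshold by counting trees, and Ding, Du and Li [5] prove low-degree hardness of detection below it. Attributes and multiple graphs are studied in [9] and [1]. These works concern feasibility or computation. To our knowledge, none determines the embedding length as a function of the training ratio.

**Seeded reconciliation:** Korula and Lattanzi [11] grow a matching from anchors. Mossel and Xu [16] compare the seeds in large neighborhoods and obtain exact recovery from $n^\varepsilon$ seeds in sparse graphs of at least logarithmic degree. The encoder of Section 3.2 uses their idea of seeds as witnesses. What is new here is that this description is optimal up to a constant factor, in the range of the Corollary with $\bar\theta=\theta$.

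**Information lower bounds:** Loukas [12] derived worst-case width bounds for message-passing networks from distributed computing. Our encoders need not be local, and our inputs are random. Conditioning on earlier successful trials follows Raz's parallel repetition argument [18], and our use of erasure is related to the anchored games of [3]. Lemma 3 adapts the entropic proof of Chang's inequality [10]. The averaging over $J$ in Lemma 7 is a form of Shearer's inequality [4].

## 7 CONCLUSION

For sparse correlated Erdős–Rényi networks with partial overlap and finitely many attribute values, reconciliation by pairwise similarity takes $\Theta(\bar\theta^{-\kappa}\ln n)$ bits per account when $\bar\theta\ge n^{-c_0\xi}$. A local encoder attains this length. Unlimited computation and $n^{1-\xi}$ bits of shared parameters improve it by at most a constant factor.

We have not determined the exact length for smaller training ratios in the undetectable case. Full overlap and parameter budgets of order $n$ also remain open. Methods that go beyond ranking by pairwise similarity, such as iterative growth of the anchor set, lie outside the model.
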